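\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{One-Sided Error on Dense Data:\\ Optimal Private Answers to Adaptive Counting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asymmetric differential privacy (ADP) lets a curator declare locations safe with no false positives. Its known mechanisms break down on dense data, where one person contributes to many queries and many counts are large. This paper removes that limitation. For $d$ adaptively chosen counting queries over $N$ possible records, we give an $\eps$-ADP mechanism that never underreports a count. With high probability, it overreports each count $f$ by only $O(\sqrt{f\Delta}+\Delta)$, where $\Delta=\ln N\ln d/\eps$. It runs in time polynomial in $N$ and $d$, and its error does not depend on the size or density of the dataset. We prove that the resulting margin for a safety threshold is optimal up to a constant when $N$ and $d$ are large. The main step is a theorem about ordinary differential privacy: the same error, made two-sided, is achievable interactively under pure $\eps$-DP. For general counting queries, relative error with a polylogarithmic additive term was previously known only under approximate DP, and only for queries fixed in advance.
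\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{dmns} makes every published answer uncertain in both directions. Takagi et al.~\cite{adp} pointed out that this is a poor fit for epidemic monitoring, where wrongly calling a location safe is far worse than wrongly withholding that label. They introduced asymmetric differential privacy (ADP), which protects the fact that a person visited a location but may reveal that a person did not. Under ADP, the answer ``safe'' can be correct with certainty.

Their work leaves open how to answer many queries on dense data. Their asymmetric Laplace mechanism (ALap) adds noise proportional to the number of queries that one person can affect. Their sanitized mechanism (SALap) avoids this noise, but it stops at the first query that it cannot declare safe.

For example, consider a health authority that holds the trajectories of infected people. An analyst asks about districts, routes and time windows, choosing each question after seeing the earlier answers. One commuter may be counted in most of these queries, and half of the counts may exceed the threshold. The threshold itself may be tiny compared with the population. ALap is then too noisy, and SALap stops almost at once. General mechanisms such as private multiplicative weights~\cite{hr} do not help, because their error grows with the population.

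We show that none of these features is an obstacle. Let $N$ be the number of possible records, $d$ the number of queries, and $\beta$ a failure probability. Let
\[
\Delta=O\!\left(\frac{\ln(N/\beta)\,\ln(d/\beta)}{\eps}\right).
\]
Our mechanism answers every adaptively chosen query within $\sqrt{f\Delta}+\Delta$, where $f$ is the true answer to that query. A location with few visitors therefore gets a precise answer, however crowded the other locations are.

The mechanism learns a public model of the data. An accurate model may need a number of updates proportional to the population, so we cannot charge every person for every update. We proceed in two steps. First, we show that under pure DP it suffices to charge a record for the squared sizes of the updates that actually touch it. Second, we design a learner that keeps this charge logarithmic for every record, against every analyst. The learner gives each record a price and updates only the records whose price is below a random cutoff. The model then supplies thresholds at which SALap almost never stops, which makes the error one-sided.

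This paper makes the following contributions.
\begin{itemize}
\item We give a polynomial-time, pure DP mechanism for adaptive counting queries with error $\sqrt{f\Delta}+\Delta$ (Theorem~\ref{thm:dp}). Under $(\eps,\delta)$-DP, the factor $\ln(N/\beta)$ can be replaced by $\sqrt{\ln(N/\beta)\ln(1/\delta)}$.
\item We give an ADP mechanism that never declares a count above a threshold $t$ safe. With probability $1-\beta$, it declares every count below $t-O(\sqrt{t\Delta})$ safe (Theorem~\ref{thm:adp}).
\item We prove that this margin is optimal for constant $\beta$ and large $N$ and $d$, even if the queries are fixed in advance and false positives are allowed (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

\paragraph*{Relative error}
The closest accuracy guarantee is that of PREM, by Ghazi et al.~\cite{prem}. For a fixed family of queries on $n$ records, it has error $\zeta f+\alpha$, where
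\[
\alpha=\tilde O\Big(\frac{(\ln n\,\ln(1/\delta))^{3/2}\sqrt{\ln N}\,\ln d}{\zeta\eps}\Big)\ \text{ if }\delta>0,
\qquad
\alpha=\tilde O\Big(\sqrt{\frac{n\ln N\ln d}{\eps\zeta^2}}+\frac1\eps\Big)\ \text{ if }\delta=0 .
\]
Its authors leave the gap for pure DP open. Our bound gives $\alpha=O(\Delta/\zeta)$ for all $\zeta\in(0,1]$ at once. It removes $n$ in both cases and allows adaptive queries. Li et al.~\cite{lwy} study relative error under continual release for maximum and minimum statistics.

\paragraph*{Additive error}
Nikolov and Ullman~\cite{nu} asked whether pure DP admits error $\sqrt{n\ln N\ln d/\eps}$. For queries fixed in advance, Fitzsimons~\cite{fit} proved that it does, and Zou~\cite{zou} gave a polynomial-time mechanism. For counting queries, Theorem~\ref{thm:dp} replaces $n$ by the answer $f$ and makes the mechanism interactive. For $\delta>0$ and $f=n$, it has the rate of private multiplicative weights~\cite{hr}, which is tight in the regime studied by Lyu and Talwar~\cite{lt}. Nikolov and Tang~\cite{nt} answer adaptive queries with error governed by a factorization norm, which can be polynomial in $d$.

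\paragraph*{Individual accounting}
Charging a record only for outcomes that involve it goes back to Gupta et al.~\cite{glmrt}. Individual accounting was developed for approximate and R\'enyi DP in~\cite{kms,fz,cl,atc}. Ghazi et al.~\cite{ind} obtain pure DP versions by subsampling one-sided mechanisms~\cite{osdp,adp}. They require monotone scores and bound the sum of a record's scores. We need scores of both signs and can bound only the sum of their squares.

\paragraph*{Techniques that we borrow}
Adding Laplace noise to each histogram cell with a tiny probability is Zou's idea~\cite{zou}. His analysis pays for every round. We add a quadratic penalty to the perturbed cells, so that only realized scores count. The inequality behind this penalty is familiar from second-order regret bounds~\cite{cms}. Updating a model from selections alone, without noisy measurements, follows~\cite{fit,zou}. The mechanisms of~\cite{prem,nt} control individual costs with logarithmically many stages or layers. Our prices serve the same purpose without losing that logarithmic factor. Our lower bound adapts the packing arguments of~\cite{ht,hardt}.

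\section{Background}

This section defines the privacy notions and the problem. Table~\ref{tab:notation} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{@{}cl@{}}
\toprule
Symbol & Meaning\\ \midrule
$\cX$, $N=|\cX|\ge2$ & The public universe of records and its size.\\
$X$, $h_x$ & A dataset (a finite multiset) and the multiplicity of $x$ in it.\\
$c\subseteq\cX$, $f_c(X)=\sum_{x\in c}h_x$ & A condition and its counting query.\\
$d\ge2$, $f_i$ & The number of queries and the true answer to query $i$.\\
$t>0$ & The safety threshold.\\
$\eps\in(0,1]$, $\delta\in[0,1/2]$ & Privacy parameters.\\
$\beta\in(0,1/2]$ & A failure probability.\\
$v(A)=\sum_{x\in A}v_x$ & The mass of a vector $v$ on a set $A$.\\
\bottomrule
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\subsection{Differential Privacy}

An analyst submits conditions $c_1,\dots,c_d$ from a class $\mathcal C$, which may contain all subsets of $\cX$. Each condition may depend on the earlier answers. We write $M(X)$ for the analyst's view of the interaction with a mechanism $M$.

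\begin{definition}[DP]
$M$ satisfies $(\eps,\delta)$-DP if, for every analyst and event $E$,
\begin{equation}\label{eq:dp}
\Pr[M(X)\in E]\le e^{\eps}\Pr[M(X')\in E]+\delta
\end{equation}
whenever $X'$ is obtained from $X$ by adding or deleting one record. The case $\delta=0$ is pure $\eps$-DP.
\end{definition}

\begin{definition}[ADP]
$M$ satisfies $\eps$-ADP if \eqref{eq:dp} holds with $\delta=0$ whenever $X'$ is obtained from $X$ in one of two ways: by deleting a record, or by replacing a record $x$ with an $x'$ such that $x'\in c\Rightarrow x\in c$ for all $c\in\mathcal C$.
\end{definition}

For a single condition, the replacement clause is the policy of~\cite{adp} under which ``did not visit'' is non-sensitive. For several conditions, it gives the monotone sensitivity on which ALap and SALap rely. We include deletions because we do not assume that the dataset size is public.

We use the following composition fact (see also~\cite{vw}). Interleaving an $(\eps_1,\delta)$-DP mechanism with an independent $\eps_2$-DP mechanism gives $(\eps_1+\eps_2,\delta)$-DP. To see this, change $X$ to $X'$ in the first mechanism and then in the second, each time regarding the other mechanism as part of the analyst. The same argument applies to ADP.

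\subsection{Problem Setting}

For each query, the curator must decide whether $f_i\le t$.

\begin{definition}[One-sided error and margin]
A mechanism with answers in $\{\mathrm{True},\mathrm{False}\}$ is one-sided if, with probability $1$, it answers True only when $f_i\le t$. It has margin $\mu$ if, with probability at least $1-\beta$, it answers True to all queries with $f_i\le t-\mu$.
\end{definition}

All accuracy statements hold for every dataset and every analyst, including an analyst who knows the dataset. Running times count exact real arithmetic and sampling operations, with the dataset given as a histogram.

\section{Insufficiency of Existing Mechanisms}

\subsection{Known Margins}

Suppose that one record can satisfy all $d$ conditions. ALap then has margin of order $(d/\eps)\ln(d/\beta)$. Restarting SALap $\kappa$ times gives margin of order $(\kappa/\eps)\ln(d/\beta)$ and tolerates $\kappa$ answers False. Individual accounting~\cite{kms,cl,ind} replaces $\kappa$ by the number of such answers that involve one record, or by its square root when $\delta>0$. On dense data, all these quantities are polynomial in $d$. Private multiplicative weights~\cite{hr} has error polynomial in the dataset size, even for a query whose answer is zero.

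\subsection{A Necessary Margin}

The next theorem shows what margin one can hope for.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Suppose that $\min\{N,d\}\ge C_0(1+\eps t)^9$ and $d\ge8\ln^3N$. Then there are $d$ fixed conditions such that the following holds. If an $\eps$-ADP mechanism, on every dataset and with probability at least $1/2$, answers False to all queries with $f_i>t$ and True to all queries with $f_i\le t-\mu$, then
\[
\mu>\min\Big\{t,\ \frac1{40}\sqrt{\frac{t\ln N\ln d}{\eps}}\Big\}.
\]
\end{theorem}

\begin{proof}
Suppose that $\mu$ is at most this minimum. Put $w=\lfloor\ln N/(8\eps)\rfloor$, $r=\lfloor t/w\rfloor+1$ and $b=\lfloor N/(2r)\rfloor$, so that $(r-1)w\le t<rw$. For large $C_0$,
\[
w\ge\frac{\ln N}{16\eps}\ge\frac1\eps,\qquad r\le1+\eps t,\qquad b\ge4\sqrt N,\qquad 2r+1\le d^{1/9},\qquad \ln d\ge45 .
\]

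A Hamming ball of radius $r$ in $[b]^{2r}$ has at most $4^rb^r$ words. Greedy selection therefore gives at least $(b/4)^r\ge N^{r/2}$ words at pairwise distance greater than $r$. Embed $[2r]\times[b]$ in $\cX$, and view each word as a set $S$ of $2r$ records. Let $X_S$ contain $w$ copies of each record of $S$.

Say that $c$ separates an ordered pair $(S,S')$ of distinct words if $f_c(X_S)\le t-\mu$ and $f_c(X_{S'})>t$. We claim that a uniformly random $c\subseteq\cX$ does so with probability at least $d^{-1/2}$. Let $a=|S\setminus S'|=|S'\setminus S|>r$.

If $r\le(\ln d)/5$, it suffices that $c$ miss $S$ and contain $r$ specified records of $S'\setminus S$. This has probability $2^{-3r}\ge d^{-1/2}$.

Otherwise let $g=\lfloor\sqrt{r\ln d}/5\rfloor$. Then $g\le r/2$. Also $g-1\ge\sqrt{r\ln d}/10$, because $\sqrt{r\ln d}\ge20$. Consider the event that $c$ contains exactly $r-\lceil a/2\rceil$ records of $S\cap S'$, exactly $\lceil a/2\rceil$ of $S'\setminus S$, and exactly $\lceil a/2\rceil-g$ of $S\setminus S'$. On this event $f_c(X_{S'})=rw>t$, and
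\[
f_c(X_S)=(r-g)w\le t-(g-1)w\le t-\tfrac1{10}\sqrt{tw\ln d}\le t-\mu .
\]
The first two prescribed counts are modes of their binomial distributions. For the third we use the standard bound $\binom aj2^{-a}\ge e^{-4(j-a/2)^2/a}/(a+1)$. The event thus has probability at least $(2r+1)^{-3}e^{-4g^2/r}\ge d^{-1/3-4/25}\ge d^{-1/2}$. This proves the claim.

There are at most $N^{4r}$ pairs. Each is left unseparated by $d$ independent random conditions with probability at most $e^{-\sqrt d}$. Since $\sqrt d\ge d^{1/9}d^{1/3}>4r\ln N$, some $d$ conditions separate all pairs.

For these conditions, the sets of correct answer vectors for different $X_S$ are disjoint. Deleting the $2rw$ records of $X_S$ one at a time shows that each set has probability at least $e^{-2\eps rw}/2\ge N^{-r/4}/2$ on the empty dataset. Their total probability is at least $N^{r/4}/2>1$, a contradiction.
\end{proof}

\section{Selection with Individual Budgets}

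This section proves the privacy tool that our mechanism uses. It concerns a long sequence of exponential mechanisms~\cite{mt} in which each record is involved in few of the selected outcomes.

\subsection{Definition}

\begin{definition}[Selection process]
A selection process runs in rounds $j=1,2,\dots$. The public history consists of the earlier outcomes and the analyst's messages. It determines whether the process stops. If not, it determines a finite set $O_j$, weights $\nu_j(o)>0$, and scores $s_j(o,x)\in[-1/2,1/2]$ for $o\in O_j$ and $x\in\cX$. An outcome $o_j\in O_j$ is then published. The process has budget $K$ if, for every possible history and every $x\in\cX$,
\[
\sum_j s_j(o_j,x)^2\le K .
\]
\end{definition}

The budget restricts neither the number of rounds nor the scores of outcomes that were not selected.

\begin{definition}[Marked sampler]
Let $\eta,\Lambda>0$ and $\rho\in[0,1)$. Before the first round, the sampler secretly marks each $x\in\cX$ independently with probability $\rho$. For each marked $x$, it draws an independent secret $\xi_x$ with density $\ell(\xi)=\frac\Lambda2e^{-\Lambda|\xi|}$. In round $j$ it selects $o$ with probability proportional to
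\[
\nu_j(o)\exp\Big(\sum_{x\in\cX}\eta h_x\,s_j(o,x)+\sum_{x\ \mathrm{marked}}\big(\xi_x\,s_j(o,x)-s_j(o,x)^2\big)\Big).
\]
\end{definition}

\subsection{Privacy Guarantee}

\begin{theorem}\label{thm:filter}
Consider a selection process with budget $K$ that stops almost surely under the marked sampler.
\begin{enumerate}
\item[(a)] If $\rho>0$, $\Lambda\ge\max\{2,K+\ln(1/\rho)\}$ and $\eta=\eps/(4\Lambda)$, then its transcript is $\eps$-DP.
\item[(b)] If $\rho=0$, $\ln(1/\delta)\le K$ and $\eta=\eps/\big(4\sqrt{K\ln(1/\delta)}\big)$, then its transcript is $(\eps,\delta)$-DP.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the analyst's coins, a histogram $h$, and a record $x$. Let $h'$ be $h$ with $h_x$ changed by $\sigma\in\{-1,1\}$. Condition on the marks and noise of all records other than $x$; averaging removes this conditioning at the end.

Fix a complete transcript $(o_j)_j$. Let $p_j$ be the distribution of round $j$ along this transcript, on input $h$ and with $x$ unmarked. Write $s_j=s_j(o_j,x)$, and let $S_j=s_j(o,x)$ for $o\sim p_j$. Put
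\[
V=\sum_j\big(s_j-\E S_j\big).
\]
Let $\pi_0(w)$ be the probability of the transcript when $x$ is unmarked and $\eta h_x$ is replaced by $\eta h_x+w$. Let $\pi_1(w)$ be its probability on input $h$ when $x$ is marked and $\xi_x=w$. Jensen's inequality gives
\begin{equation}\label{eq:upper}
\pi_0(w)=\pi_0(0)\prod_j\frac{e^{ws_j}}{\E e^{wS_j}}\le\pi_0(0)\,e^{wV}.
\end{equation}
For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. Hence, for $|w|\le1$,
\begin{equation}\label{eq:prod}
\E e^{wS_j-S_j^2}\le\E e^{wS_j-w^2S_j^2}\le1+w\E S_j\le e^{w\E S_j}.
\end{equation}
Together with the budget, this yields
\begin{equation}\label{eq:lowerlik}
\pi_1(w)=\pi_0(0)\prod_j\frac{e^{ws_j-s_j^2}}{\E e^{wS_j-S_j^2}}\ge\pi_0(0)\,e^{wV-K}\qquad(|w|\le1).
\end{equation}

(a) Let $I=\rho\int\ell(w)\pi_1(w)\,dw$. On input $h$ the transcript has probability $(1-\rho)\pi_0(0)+I$. Define the real number $r$ by $|V|=4\Lambda+r$. Integrate \eqref{eq:lowerlik} over $[0,1]$ if $V\ge0$, and over $[-1,0]$ otherwise. Using $\rho e^{-K}\ge e^{-\Lambda}$, Jensen's inequality and $\Lambda\ge2$, we get
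\[
I\ge\pi_0(0)\,e^{-\Lambda}\,\frac\Lambda2\int_0^1e^{(3\Lambda+r)w}\,dw
\ge\pi_0(0)\,\frac\Lambda2e^{\Lambda/2}e^{r/2}\ge2\pi_0(0)\,e^{r/2}.
\]
Since $2\eta\le1$, convexity gives $e^{\eta r}\le1+2\eta e^{r/2}$. By \eqref{eq:upper},
\[
\pi_0(\sigma\eta)\le\pi_0(0)\,e^{\eps}e^{\eta r}\le e^{\eps}\big(\pi_0(0)+\eta I\big).
\]
Shifting the Laplace density gives $\rho\int\ell(w)\pi_1(w+\sigma\eta)\,dw\le e^{\Lambda\eta}I=e^{\eps/4}I$. So on input $h'$ the transcript has probability at most
\[
e^{\eps}\big[(1-\rho)\pi_0(0)+(\eta+e^{-3\eps/4})I\big].
\]
Finally, $\eta\le\eps/8$ and $e^{-3\eps/4}\le1-\eps/2$, so the coefficient of $I$ is at most $1$.

(b) Let $w=\sqrt{\ln(1/\delta)/K}\le1$ and $r=4wK$. Then $\eta r=\eps$ and $wr=4\ln(1/\delta)$, so $\eta\le w$. Consider the process on input $h$ in which the weight of each outcome $o$ is multiplied by $\exp(\sigma ws_j(o,x)-w^2s_j(o,x)^2)$. By \eqref{eq:prod}, it gives each transcript probability at least $\pi_0(0)e^{\sigma wV-w^2K}$. Summing over complete transcripts gives $\sum\pi_0(0)e^{\sigma wV}\le e^{w^2K}=1/\delta$.

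By \eqref{eq:upper}, transcripts with $\sigma V\le r$ satisfy $\pi_0(\sigma\eta)\le e^{\eps}\pi_0(0)$. On input $h'$, the remaining transcripts have total probability at most
\[
\sum_{\sigma V>r}\pi_0(0)\,e^{\sigma\eta V}\le e^{-(w-\eta)r}/\delta=e^{\eps}\delta^3\le\delta .\qedhere
\]
\end{proof}

\paragraph*{Remark}
With $\rho=\beta/N$, nothing is marked except with probability $\beta$. The marks can therefore be ignored in the utility analysis.

\section{Mechanisms}

We first build a mechanism that is accurate when the number of records touched by the queries is bounded. We then remove that promise, and finally make the error one-sided.

\subsection{Priced Multiplicative Weights}

\subsubsection{Definition}
The mechanism takes a parameter $m\ge64$. Set
\[
\Theta=\frac{2m}\beta,\qquad L=\ln(N\Theta),\qquad \lambda=\frac{\ln\Theta}{L},\qquad K=3L,\qquad
\Gamma=\{\pm2^{-j}:3\le j\le\lceil\log_2\sqrt m\,\rceil\}.
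\]
Note that $0<\lambda<1$ and $(N\Theta)^\lambda=\Theta$. For pure DP, take $\rho=\beta/N$, $\Lambda=4L$ and $\eta=\eps/(16L)$. For $(\eps,\delta)$-DP with $\ln(1/\delta)\le K$, take $\rho$ and $\eta$ from Theorem~\ref{thm:filter}(b). In both cases $\eta\le\eps$. We write $z=\eta h$ for the scaled histogram.

Each $x\in\cX$ has two public numbers: a \emph{price} $P_x$, initially $1$, and a \emph{weight} $Q_x$, initially $1/N$. The public model of $z$ is
\[
y_x=\frac{Q_x}{\lambda P_x}.
\]
A record $x$ is \emph{active} if $P_x\le\Theta$ and $Q_x\le\Theta$. For the current condition $c$ and a cutoff $r\ge0$, let
\[
A_r=\{x\in c:\ x\text{ is active and }P_x\le r\}.
\]
Let $\theta$ be a random cutoff with $\Pr[\theta>r]=(\Theta r)^{-2}$ for $r\ge1/\Theta$. A round has the following outcomes.
\begin{itemize}
\item The outcome $\perp$ has weight $1$ and all scores $0$.
\item For each $g\in\Gamma$ and each set $A$ with $\Pr[A_\theta=A]>0$, the outcome $(g,A)$ has scores $g\cdot\mathbf 1[x\in A]$ and weight
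\[
\frac{\Pr[A_\theta=A]}{d\,|\Gamma|}\,\exp\big(-(g+3g^2)\,y(A)\big).
\]
\end{itemize}
Algorithm~\ref{alg:main} repeats such rounds until it selects $\perp$.

\begin{algorithm}[h]
\caption{Priced multiplicative weights}\label{alg:main}
\begin{algorithmic}[1]
\State Initialize the marked sampler. Set $P_x\gets1$ and $Q_x\gets1/N$ for all $x$.
\For{each of at most $d$ conditions $c$}
\Repeat
\State Select an outcome $o$ with the marked sampler.
\If{$o=(g,A)$}
\State $P_x\gets(1-\lambda g)P_x$ and $Q_x\gets(1+g+3g^2)Q_x$ for all $x\in A$.
\EndIf
\Until{$o={\perp}$}
\State Output $y(A_\Theta)/\eta$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Privacy Analysis}
An update of either sign increases $P_xQ_x^\lambda$. A record therefore becomes inactive before it can exceed its budget.

\begin{lemma}\label{lem:budget}
In every history, each active $x$ has $P_x\ge1/\Theta$. Moreover, Algorithm~\ref{alg:main} is a selection process with budget $K$.
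\end{lemma}

\begin{proof}
Let $|g|\le1/8$ and $v=g+2g^2$. Then $|v|\le\frac54|g|$, so $e^v\le1+v+0.6v^2\le1+g+3g^2$. Also $\ln(1-\lambda g)\ge-\lambda g-\lambda g^2$. An update with step $g$ thus increases $\ln(P_xQ_x^\lambda)$ by at least $\lambda g^2$ for each $x\in A$. If $v_x$ is the sum of $g^2$ over the updates that have included $x$, then
\[
P_x(NQ_x)^\lambda\ge e^{\lambda v_x}.
\]
For active $x$ we have $(NQ_x)^\lambda\le\Theta$. Hence $P_x\ge1/\Theta$ and $e^{\lambda v_x}\le\Theta^2$, that is, $v_x\le2L$. Only active records are updated, so $v_x\le2L+1/64\le K$ always.
\end{proof}

\begin{proposition}\label{prop:privacy}
With the respective parameters, Algorithm~\ref{alg:main} is $\eps$-DP or $(\eps,\delta)$-DP, even if all outcomes are published. Its expected number of rounds is $O(d+NLm)$, and each round takes $O(N\ln(Nm))$ operations.
\end{proposition}

\begin{proof}
An update with $A\ne\emptyset$ increases some $v_x$ by at least $1/(4m)$. There are thus at most $4mNK$ such updates. Outcomes with $A=\emptyset$ have zero scores and total weight at most $1/d$, so together they are less likely than $\perp$. The outcome $\perp$ occurs at most $d$ times. This bounds the expected number of rounds and shows that the process stops almost surely.

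The sets $A_r$ are nested, so sorting by price and taking prefix sums gives all the selection probabilities. Privacy follows from Lemma~\ref{lem:budget} and Theorem~\ref{thm:filter}, since $\ln(N/\beta)\le L$.
\end{proof}

\subsubsection{Utility Analysis}
In this subsection we assume the following promise:
\begin{equation}\label{eq:promise}
\text{the submitted conditions always satisfy}\quad z(c_1\cup c_2\cup\cdots)\le m .
\end{equation}
We must show that few real records become inactive, and that the model is accurate when $\perp$ is selected. Both facts come from the potential
\[
\Phi=m+\sum_xz_x(P_x-1)+\sum_xQ_x .
\]
Initially $\Phi=m+1$. Let $T$ be the union of the conditions submitted so far. Records outside $T$ have $P_x=1$, so \eqref{eq:promise} gives
\begin{equation}\label{eq:phi}
\Phi\ge\sum_{x\in T}z_xP_x+\sum_xQ_x\ge0 .
\end{equation}

The sampler measures the error of the model without regard to prices, whereas $\Phi$ weights it by prices. A useful update can therefore increase $\Phi$. The distribution of the cutoff $\theta$ is chosen to control this effect on average.

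\begin{lemma}\label{lem:potential}
Assume \eqref{eq:promise}, and condition on no record being marked. Let $U$ and $B$ count the updates and the outcomes $\perp$ so far. Then
\[
\Psi=\Phi+\frac\lambda\Theta\Big(\frac U2+1-\frac Bd\Big)
\]
is a nonnegative supermartingale over the rounds, with initial value at most $2m$.
\end{lemma}

\begin{proof}
Nonnegativity follows from \eqref{eq:phi} and $B\le d$. The initial value is at most $m+2$. Fix the history before a round, and define
\[
G_g(r)=g\,z(A_r)-(g+3g^2)\,y(A_r),\qquad W=\frac1d\,\E_{g,\theta}\,e^{G_g(\theta)},
\]
where $g$ is uniform in $\Gamma$ and independent of $\theta$. The round selects $\perp$ with probability $1/(1+W)$. It selects the update $(g,A_\theta)$ with density $e^{G_g(\theta)}/(d(1+W))$ relative to the law of $(g,\theta)$.

Fix $g$ and write $G=G_g$, a function with finitely many values. Since $Q_x=\lambda P_xy_x$, the update $(g,A_\theta)$ decreases $\Phi$ by
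\[
\lambda\sum_{x\in A_\theta}P_x\big(gz_x-(g+3g^2)y_x\big)=\lambda\int_0^\theta\big(G(\theta)-G(r)\big)\,dr .
\]
The equality uses $P_x=\int_0^\theta\mathbf 1[r<P_x]\,dr$ for $x\in A_\theta$. Convexity gives $e^{G(\theta)}(G(\theta)-G(r))\ge e^{G(\theta)}-e^{G(r)}$. Therefore
\begin{equation}\label{eq:abel}
\E_\theta\Big[e^{G(\theta)}\int_0^\theta\big(G(\theta)-G(r)\big)\,dr\Big]\ge\E_\theta\big[\theta e^{G(\theta)}\big]-\int_0^\infty\Pr[\theta>r]\,e^{G(r)}\,dr .
\end{equation}

For $r<1/\Theta$, the set $A_r$ is empty by Lemma~\ref{lem:budget}. This range contributes $1/\Theta$ to the last integral. For $r\ge1/\Theta$, the tail $\Pr[\theta>r]$ equals $r/2$ times the density of $\theta$. This range contributes $\frac12\E_\theta[\theta e^{G(\theta)}]$. Since $\theta\ge1/\Theta$, the right side of \eqref{eq:abel} is at least
\[
\frac1\Theta\Big(\frac12\,\E_\theta\,e^{G(\theta)}-1\Big).
\]
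Averaging over $g$, the expected decrease of $\Phi$ in the round is at least
\[
\frac\lambda\Theta\cdot\frac{W/2-1/d}{1+W}.
\]
This is exactly the expected increase of $\Psi-\Phi$.
\end{proof}

\begin{proposition}\label{prop:utility}
Assume \eqref{eq:promise}, and let $R=\ln(d\Theta^7/\lambda)$. With probability at least $1-3\beta$, every answer $a_i$ of Algorithm~\ref{alg:main} satisfies
\[
|a_i-f_i|\le9\sqrt{Rf_i/\eta}+17R/\eta .
\]
\end{proposition}

\begin{proof}
Some record is marked with probability at most $\beta$. Condition on the complement. We exclude two more events.

First, the maximal inequality for nonnegative supermartingales shows that $\Psi$ ever exceeds $\Theta$ with probability at most $2m/\Theta=\beta$. Outside this event, \eqref{eq:phi} gives $Q_x\le\Theta$ for all $x$ at all times. Every inactive record then lies in $T$ and has $P_x>\Theta$. By \eqref{eq:phi} again, the inactive records have total $z$-mass at most $1$.

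Second, Lemma~\ref{lem:potential} and monotone convergence show that the final number of updates satisfies $\E U\le4m\Theta/\lambda=\beta H$, where $H=2\Theta^2/\lambda$. Let $W_j$ be the value of $W$ in round $j$. The probability that some round with $W_j\ge H$ selects $\perp$ is at most
\[
\E\sum_j\frac{\mathbf 1[W_j\ge H]}{1+W_j}\le\frac1H\,\E\sum_j\frac{W_j}{1+W_j}=\frac{\E U}H\le\beta .
\]

Outside both events, consider the round that ends query $i$. Put $Z=z(A_\Theta)$ and $Y=y(A_\Theta)$. The set $A_\Theta$ is the whole active part of $c_i$, so
\begin{equation}\label{eq:lost}
\eta f_i-1\le Z\le\eta f_i\le m .
\end{equation}
We have $A_\theta=A_\Theta$ whenever $\theta>\Theta$, which has probability $\Theta^{-4}$. Since $W<H$ and $2|\Gamma|\le\Theta$, every $g\in\Gamma$ satisfies
\[
g(Z-Y)-3g^2Y=G_g(\Theta)\le\ln\big(d\,|\Gamma|\,\Theta^4H\big)\le R .
\]
Use both signs of $g$, and write $\gamma=|g|\le1/8$. Then
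\[
|Z-Y|\le3\gamma Y+R/\gamma\le3\gamma Z+\tfrac38|Z-Y|+R/\gamma ,
\]
and hence $|Z-Y|\le5\gamma Z+2R/\gamma$.

If $Z\le64R$, the choice $\gamma=1/8$ gives $|Z-Y|\le5\sqrt{RZ}+16R$. Otherwise $m^{-1/2}\le\sqrt{R/Z}<1/8$, because $R\ge1$ and $Z\le m$. So $\Gamma$ contains a $\gamma$ between $\frac12\sqrt{R/Z}$ and $\sqrt{R/Z}$, which gives $|Z-Y|\le9\sqrt{RZ}$. Combining this with \eqref{eq:lost} and dividing by $\eta$ proves the claim.
\end{proof}

\subsection{Relative Error on Arbitrary Datasets}

Very large counts can be answered with plain Laplace noise. The remaining queries touch few records, so they satisfy the promise. This gives our main theorem.

\begin{theorem}\label{thm:dp}
There is an absolute constant $C\ge1$ with the following property. Let
\[
\Delta=\frac{C\ln(d/\beta)}{\eps}\,\min\Big\{\ln(N/\beta),\ \sqrt{\ln(N/\beta)\ln(1/\delta)}\Big\},
\]
where the minimum is $\ln(N/\beta)$ if $\delta=0$. There is an $(\eps,\delta)$-DP mechanism that answers $d$ adaptively chosen counting queries with numbers $a_i\ge0$. For every dataset and every analyst, with probability at least $1-\beta$,
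\[
|a_i-f_i|\le\sqrt{\Delta f_i}+\Delta\qquad\text{for all }i\in[d].
\]
Its expected running time is polynomial in $N$, $d$ and $\ln(1/\beta)$.
\end{theorem}

\begin{proof}
If $\ln(1/\delta)>\ln(N/\beta)$, we use the mechanism for $\delta=0$. So we may assume that $\delta=0$ or $\ln(1/\delta)\le\ln(N/\beta)$.

Suppose first that $d<\ln N$. Independent Laplace noise gives $\eps$-DP with error $(d/\eps)\ln(d/\beta)$~\cite{dmns}. Independent Gaussian noise gives $(\eps,\delta)$-DP with error $O(\sqrt{d\ln(1/\delta)\ln(d/\beta)}/\eps)$~\cite{bs}. Both bounds hold for adaptive queries with probability $1-\beta$, and the relevant one is at most $\Delta$. Negative answers are replaced by $0$. From now on, let $d\ge\ln N$.

Let $D=\min\{N,d\}$ and $F=D\ln(D/\beta)\ge2\ln4$. We compute a rough answer $\tilde f_i$ to each query. If $d\le N$, we add Laplace noise of scale $d/\eps$ to each answer. Otherwise we add Laplace noise of scale $1/\eps$ once to each histogram cell, and answer from the noisy histogram. This is $\eps$-DP. All of this noise can be drawn in advance. With probability at least $1-\beta$, it guarantees $|\tilde f_i-f_i|\le F/\eps$ for all $i$, whatever the queries are.

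If $\tilde f_i\ge2F^2/\eps$, we output $\tilde f_i$. Otherwise we pass $c_i$ to a single running copy of Algorithm~\ref{alg:main} with $m=5DF^2\ge64$, and output its answer. By Proposition~\ref{prop:privacy} and composition, the whole mechanism is $(2\eps,\delta)$-DP and has the stated running time.

Fix rough noise for which the guarantee above holds. If we output $\tilde f_i$, then $f_i\ge F^2/\eps$, so the error is at most $F/\eps\le\sqrt{f_i/\eps}$. Every other query has $f_i\le3F^2/\eps$. There are at most $d$ such queries. Their union also has at most $N$ cells, each of multiplicity at most $3F^2/\eps$. The union therefore contains at most $3DF^2/\eps$ records of the dataset. Since $\eta\le\eps$, the promise \eqref{eq:promise} holds, and Proposition~\ref{prop:utility} applies.

It remains to bound the parameters. We have $\ln\Theta=O(\ln(D/\beta))$, so $L=O(\ln(N/\beta))$. Also $1/\lambda\le1+\ln N\le1+d$, so $R=O(\ln(d/\beta))$. Thus $81R/\eta\le\Delta$ for large $C$. The total failure probability is at most $4\beta$. Running the construction with $\eps/2$ and $\beta/4$ changes only $C$.
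\end{proof}

\subsection{One-Sided Error}

\subsubsection{Definition}
Run the mechanism of Theorem~\ref{thm:dp} with parameters $\eps/3$, $\delta=0$ and $\beta/2$. Let $\Delta=O(\ln(N/\beta)\ln(d/\beta)/\eps)$ be the corresponding value. Given its answer $a_i$, put
\[
\tau_i=\big(\sqrt{a_i}+3\sqrt\Delta\big)^2,
\]
and draw an independent exponential variable $e_i$ with mean $3/\eps$. If $f_i+e_i\le\tau_i$, output $u_i=\tau_i$. Otherwise output $\infty$ for this query and all later ones. Declare the query safe if $u_i\le t$.

This last test is SALap~\cite{adp}, run with the learned thresholds $\tau_i$ in place of $t$. A crowded location receives a large $\tau_i$, so it no longer stops the mechanism.

\subsubsection{Privacy and Utility Analysis}

\begin{theorem}\label{thm:adp}
This mechanism satisfies $\eps$-ADP and runs in expected time polynomial in $N$, $d$ and $\ln(1/\beta)$. For every dataset and every adaptive analyst:
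\begin{enumerate}
\item[(a)] with probability $1$, $u_i\ge f_i$ for all $i$;
\item[(b)] with probability at least $1-\beta$, $u_i\le\big(\sqrt{f_i}+4\sqrt\Delta\big)^2$ for all $i$.
\end{enumerate}
In particular, for all thresholds $t>0$ at once, it is one-sided and has margin $8\sqrt{t\Delta}$.
\end{theorem}

\begin{proof}
A replacement is a deletion followed by an addition, so the mechanism that produces the $a_i$ is $(2\eps/3)$-ADP. Now consider the test. Let $X'$ be obtained from $X$ as in the definition of ADP. Then $f_c(X)-1\le f_c(X')\le f_c(X)$ for every $c\in\mathcal C$. For any given condition and threshold, passing is no more likely under $X$ than under $X'$. Failing is more likely by a factor of at most $e^{\eps/3}$, and at most one test fails. So the test is $(\eps/3)$-ADP, and composition gives $\eps$-ADP.

Claim (a) holds because $e_i\ge0$.

For (b), the bound of Theorem~\ref{thm:dp} holds with probability at least $1-\beta/2$. Its upper side gives $\sqrt{a_i}\le\sqrt{f_i}+\sqrt\Delta$. Solving its lower side for $\sqrt{f_i}$ gives
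\[
\sqrt{f_i}\le\tfrac12\big(\sqrt\Delta+\sqrt{5\Delta+4a_i}\big)\le\sqrt{a_i}+2\sqrt\Delta .
\]
Hence $f_i+\Delta\le\tau_i\le(\sqrt{f_i}+4\sqrt\Delta)^2$. With probability at least $1-\beta/2$, all $e_i$ are at most $(3/\eps)\ln(2d/\beta)\le\Delta$. When both events hold, no test fails, which proves (b).

Finally, suppose that $0\le f_i\le t-8\sqrt{t\Delta}$. Then $\sqrt t\ge8\sqrt\Delta$ and $f_i\le(\sqrt t-4\sqrt\Delta)^2$. So (b) gives $u_i\le t$.
\end{proof}

For constant $\beta$, Theorems~\ref{thm:lower} and~\ref{thm:adp} match in the range of parameters of the former. If $t$ is below a small constant times $\ln N\ln d/\eps$, no ADP mechanism can reliably declare even all the empty locations safe. Above a large constant times that value, the best worst-case margin is $\sqrt{t\ln N\ln d/\eps}$, up to a constant factor.

\paragraph*{Remark}
Takagi et al.\ note that their policy protects less as the number of locations grows. Our mechanism relies on the relaxation only rarely. Except with probability $\beta$, its outputs are the numbers $\tau_i$, which on their own are $\eps$-DP. It therefore also satisfies $(\eps,(1+e^\eps)\beta)$-DP, for any number of locations.

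\section{Conclusion}

We determined, up to a constant factor, the margin needed to declare many locations safe under ADP when $N$ and $d$ are large. In the worst case over queries, adaptivity and the ban on false positives each cost only a constant factor, and the margin does not grow with the size or density of the data. The underlying mechanism answers adaptive counting queries with relative error under pure DP, in polynomial time.

The results have limitations. The running time is polynomial in $N$, which is large for long trajectories. If a trajectory has at most $s$ stays among $k$ pairs of a location and a time slot, then $\ln N=O(s\ln k)$, so the error is modest but the time is exponential in $s$. The lower bound concerns worst-case queries, and particular families can be easier. We have not optimized the constants or run experiments. A natural next step is to implement the prices implicitly for structured families of trajectories.

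\end{document}
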